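\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\allowdisplaybreaks

\title{Sharp Constants in Maximal Inequalities\\ for Independent Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

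\begin{abstract}
A basic maximal inequality bounds the expected $L_\infty$ norm of an average of $n$ independent centered vectors in $\mathbb{R}^p$, given a bound $\sigma^2$ on the marginal variances and a bound $B$ on the $L_q$ norm of the envelope. The best possible bound is known up to universal constants when $q\ge2$ and $\sigma$ is not too small. In this article, we determine it up to a factor $1+o(1)$. It never exceeds the value of a relative entropy problem for a single observation, and i.i.d.\ vectors attain this value up to an explicit relative error. The error tends to zero as $p\to\infty$ unless the suitably normalized variance is polynomially small in $p$. In that remaining range, the leading constant is a step function, which we compute away from its jumps, and i.i.d.\ vectors are in general not extremal. We also obtain the order of the best bound for all $n,p,\sigma,B$ and $q>0$, which completes the solution of a problem of Basu and Kuchibhotla.
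\end{abstract}

\section{Introduction and Motivation}
Suppose $\bX_1,\ldots,\bX_n$ are independent centered random vectors in $\mathbb{R}^p$ with average $\overline{\bX}$. Bounds on
\[
\E\|\overline{\bX}\|_\infty=\E\left[\max_{1\le j\le p}\left|\frac1n\sum_{i=1}^nX_i(j)\right|\right]
\]
are needed at each step of a chaining argument, and through chaining they enter the rates of convergence of many estimators \citep{vdVW}. With heavy-tailed data, one typically knows only that the coordinates have variance at most $\sigma^2$ and that the envelope $\|\bX_i\|_\infty$ has $L_q$ norm at most $B$. Least squares regression with errors that have few moments is one example \citep{KP}. Write $\cE_q(\sigma,B)$ for the largest value of $\E\|\overline{\bX}\|_\infty$ that is compatible with this information.

\citet{BK} asked for the order of $\cE_q(\sigma,B)$ for all values of the parameters. They found it for $q=\infty$ outside a range of small variances (their Theorem 3.4). For $q\ge2$, they proved an upper bound (their Theorem 4.3) that gains a logarithmic factor over Proposition B.1 of \citet{KP}. \citet{Chang} refined this upper bound and proved a lower bound of the same order, again outside a range of small variances. In the heavy-tailed regime his two bounds differ by a factor of up to $5120$. When $q=2$ and the variance constraint is dropped, the question is closely related to Nemirovski's inequality, whose constants are studied in \citet{DGVW}.

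Our aim is to find the value of $\cE_q(\sigma,B)$, including the constant. Consider two laws $P$ and $Q$ for a pair of numbers $(r,x)$ with $|x|\le r$. Think of $r$ as the envelope of one observation. Under $P$, the number $x$ is a typical coordinate of that observation. Under $Q$, it is the coordinate at which the maximum is attained. Selecting a coordinate costs at most $\ln(2p)/n$ in relative entropy per observation, and it cannot alter the law of the envelope. This suggests the quantity
\[
\cH_q=\sup\left\{\E_Q[x]:\
\begin{array}{l}
\E_P[x]=0,\quad \E_P[x^2]\le\sigma^2,\quad \E_P[r^q]\le B^q,\\[2pt]
\KL(Q\|P)\le\ln(2p)/n,\quad r\text{ has the same law under $P$ and $Q$}
\end{array}\right\}.
\]
Our main result, Theorem~\ref{thm:main}, states that for all $n,p,\sigma,B$ and all $q\in[1,\infty]$,
\[
(1-8\delta)\,\cH_q~\le~\cE_q(\sigma,B)~\le~\cH_q,
\]
where
\[
\delta^2=\frac{\ln(2+\Lambda)+\ln\ln(2ep)}{\ln(2p)}\qquad\text{and}\qquad\Lambda=\frac{B^2}{\sigma^2}\left(\frac{\ln(2p)}{n}\right)^{1-2/q}.
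\]
For instance, if $q\ge2$ and $B/\sigma\le p^{o(1)}$, then $\cE_q(\sigma,B)/\cH_q\to1$ as $p\to\infty$, uniformly in $n$. The upper bound holds for martingale differences, and the lower bound is reached by i.i.d.\ vectors.

The methods come from information theory. The upper bound follows the mutual information approach to selection bias of \citet{RZ}, applied one observation at a time as in \citet{BZV}. Holding the envelope fixed is similar in spirit to the conditioning in \citet{SZ}. The lower bound is a random coding argument \citep{Shannon}, in which the coordinate is picked by rejection sampling as in \citet{HJMR}. Most of the work goes into making this argument uniform over all pairs $(P,Q)$, whose likelihood ratios may be unbounded.

The article is arranged as follows. Section~\ref{sec:problem} sets up the problem and reduces the upper bound to a finite-dimensional optimization. Section~\ref{sec:prescribed} treats envelopes with a prescribed law, including bounded ones. Section~\ref{sec:moment} treats envelopes with a finite $q$-th moment. It contains the main theorem, the leading constants in each regime, and the order of $\cE_q(\sigma,B)$ for all parameters. Section~\ref{sec:conclusion} records what remains open. The longer proofs are in the Supplement.

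\section{Problem Description}\label{sec:problem}
Fix $n,p\ge1$, $\sigma,B>0$ and $q\in(0,\infty]$. As in \citet{BK}, $\cE_q(\sigma,B)$ is the supremum of $\E\|\overline{\bX}\|_\infty$ over independent centered random vectors in $\mathbb{R}^p$ such that
\begin{equation}\label{eq:class}
\max_{1\le j\le p}\frac1n\sum_{i=1}^n\E[X_i^2(j)]\le\sigma^2\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\E\|\bX_i\|_\infty^q\le B^q.
\end{equation}
The supremum over i.i.d.\ vectors is denoted by $\cE_q^*(\sigma,B)$. For $q=\infty$, every $q$-th moment constraint is read as the corresponding almost sure bound, and $1/q=0$. Throughout,
\[
L=\ln(2p),\qquad\ell=\frac Ln,\qquad\Lambda=\frac{B^2}{\sigma^2}\,\ell^{1-2/q},\qquad\Gamma=\frac{B^2}{\sigma^2}\,n^{2/q-1},\qquad\delta(\lambda)=\sqrt{\frac{\ln\{(2+\lambda)(1+L)\}}{L}}.
\]
We write $\bS=n\overline{\bX}$ and $P[g]=\int g\,dP$. Relative entropy is denoted by $\KL$, and $\kl(\beta,\theta)$ is the relative entropy of the Bernoulli$(\beta)$ law with respect to the Bernoulli$(\theta)$ law. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $a\sim b$ means $a/b\to1$.

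Call a pair $(P,Q)$ of probability measures on the cone $\mathcal{C}=\{(r,x):|x|\le r\}$ \emph{admissible} if $r$ has the same law under $P$ and $Q$, this law has a finite mean, and
\[
P[x]=0,\qquad P[x^2]\le\sigma^2,\qquad\KL(Q\|P)\le\ell.
\]
The common law of $r$ is the \emph{envelope law} of the pair. For a law $\mu$ on $[0,\infty)$ with a finite mean, and for $q\ge1$, define
\begin{align*}
\cH_\mu(\sigma)&:=\sup\{Q[x]:\ (P,Q)\text{ is admissible with envelope law }\mu\},\\
\cH_q(\sigma,B)&:=\sup\{\cH_\mu(\sigma):\ \mu[r^q]\le B^q\}.
\end{align*}
These quantities depend on $n$ and $p$ only through $\ell$, and $0\le\cH_q(\sigma,B)\le B$. Our first reduction passes from $n$ vectors to one pair of numbers with no loss in the constant.

\begin{theorem}\label{thm:upper}
Let $(R_i,\bX_i)_{1\le i\le n}$ be adapted to a filtration $(\cF_i)_{0\le i\le n}$, with $\|\bX_i\|_\infty\le R_i$ and $\E[R_i]<\infty$. Suppose that, almost surely,
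\[
\E[\bX_i\mid\cF_{i-1}]=0\ \text{ for all }i,\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\E[X_i^2(j)\mid\cF_{i-1}]\le\sigma^2\ \text{ for all }j.
\]
Then $\E\|\overline{\bX}\|_\infty\le\cH_\mu(\sigma)$, where $\mu$ is the average of the laws of $R_1,\ldots,R_n$. In particular, $\cE_q(\sigma,B)\le\cH_q(\sigma,B)$ for $q\ge1$.
\end{theorem}

See Section~\ref{pf:upper} of the Supplement for the proof. The second reduction, proved in Section~\ref{pf:finite}, shows that the envelope needs at most six values, and that $x$ needs only two values given the envelope.

\begin{proposition}\label{prop:finite}
For $q\ge1$, $\cH_q(\sigma,B)$ is the supremum of
\begin{equation}\label{eq:objective}
\sum_{k=1}^6\alpha_k(\beta_k-\theta_k)(r_k-y_k)
\end{equation}
over $\alpha_k\ge0$, $\beta_k,\theta_k\in[0,1]$ and $|y_k|\le r_k$, subject to
\begin{gather}
\sum_k\alpha_k\{\theta_kr_k^2+(1-\theta_k)y_k^2\}\le\sigma^2,\qquad\sum_k\alpha_kr_k^q\le B^q,\qquad\sum_k\alpha_k\,\kl(\beta_k,\theta_k)\le\ell,\label{eq:ineq-constraints}\\
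\sum_k\alpha_k=1,\qquad\sum_k\alpha_k\{\theta_kr_k+(1-\theta_k)y_k\}=0.\label{eq:eq-constraints}
\end{gather}
\end{proposition}

Two parts of the parameter space can be settled exactly by an elementary argument.

\begin{proposition}\label{prop:exact}
(a) If $q\in(0,\infty]$ and $p\le\Gamma$, then $\cE_q(\sigma,B)=\sigma\sqrt{p/n}$.

\noindent(b) If $q\in(0,1]$ and $p>\Gamma$, then $\cE_q(\sigma,B)=\{B^q(p\sigma^2)^{1-q}\}^{1/(2-q)}$.
\end{proposition}

\begin{proof}
We always have $\E\|\overline{\bX}\|_\infty\le(\E\|\overline{\bX}\|_2^2)^{1/2}\le\sigma\sqrt{p/n}$. If $\mu$ is the average law of the $\|\bX_i\|_\infty$, then $\mu[r^2]\le p\sigma^2$. For $q\le1$, H\"older's inequality gives
\[
\E\|\overline{\bX}\|_\infty\le\mu[r]\le\{\mu[r^q]\,\mu[r^2]^{1-q}\}^{1/(2-q)}.
\]
This proves both upper bounds. Now let $\be$ be uniform on the $2p$ signed coordinate vectors. Let $\bX_1=K\be$ with probability $\alpha$ and $\bX_1=0$ otherwise, and let the other vectors vanish. Then $\E\|\overline{\bX}\|_\infty=\alpha K/n$, and \eqref{eq:class} reads $\alpha K^2\le np\sigma^2$ and $\alpha K^q\le nB^q$. For (a), take $\alpha=1$ and $K=\sigma\sqrt{np}$. For (b), take $K=(p\sigma^2/B^q)^{1/(2-q)}$ and $\alpha=nB^q/K^q$, which is less than one because $p>\Gamma$.
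\end{proof}

\section{Sharp Bounds under Prescribed Envelope}\label{sec:prescribed}
In this section, we show that Theorem~\ref{thm:upper} is asymptotically attained for each square integrable envelope law.

\subsection{Analysis for a general envelope law}
Let $\cE_\mu(\sigma)$ be the supremum of $\E\|\overline{\bX}\|_\infty$ over independent pairs $(R_i,\bX_i)$ such that the $\bX_i$ are centered and obey the variance constraint in \eqref{eq:class}, $\|\bX_i\|_\infty\le R_i$, and the laws of the $R_i$ average to $\mu$. Let $\cE_\mu^*(\sigma)$ be the supremum over i.i.d.\ pairs. Let $r_\mu$ be a non-increasing function on $(0,1)$ whose law under Lebesgue measure is $\mu$, and put
\[
\Lambda_\mu=\frac1{\sigma^2}\int_0^{\ell\wedge1}r_\mu^2(u)\,du.
\]

\begin{theorem}\label{thm:prescribed}
For all $n,p\ge1$, $\sigma>0$, and every law $\mu$ on $[0,\infty)$ with a finite second moment,
\[
\{1-4\delta(\Lambda_\mu)\}\,\cH_\mu(\sigma)~\le~\cE_\mu^*(\sigma)~\le~\cE_\mu(\sigma)~\le~\cH_\mu(\sigma).
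\]
\end{theorem}

The proof is in Section~\ref{pf:prescribed} of the Supplement. The nearly extremal vectors have coordinates that are i.i.d.\ \emph{conditionally on $R_i$}. Since $\Lambda_\mu\le\mu[r^2]/\sigma^2$, for fixed $\mu$ and $\sigma$ the relative error tends to zero as $p\to\infty$, uniformly in $n$.

One may take suprema over $\mu$ in Theorem~\ref{thm:prescribed}. It therefore applies to any constraint $\E[\psi(\|\bX_i\|_\infty)]\le1$ that bounds the second moment of the envelope.

\subsection{Analysis for a bounded envelope}
When $\mu$ is the point mass at $B$, we have $\cE_\mu(\sigma)=\cE_\infty(\sigma,B)$, and the entropy problem has an explicit solution.

\begin{proposition}\label{prop:bounded}
Let $\sigma\le B$, and let $\mu$ be the point mass at $B$. Then
\[
\cH_\mu(\sigma)=\cH_\infty(\sigma,B)=\max\left\{v\in[0,B]:\ \kl\left(\frac{\sigma^2+Bv}{\sigma^2+B^2},\frac{\sigma^2}{\sigma^2+B^2}\right)\le\ell\right\}.
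\]
\end{proposition}

See Section~\ref{pf:bounded} for the proof. The function inverted here is the exponent in Theorem 3 of \citet{Hoeffding}, so in the bounded case our upper bound is the classical one. The extremal law $P$ is the two-point law used by \citet{BK}; see also \citet{BV}.

Theorem 3.4(b) of \citet{BK} leaves a gap when $n\sigma^2/(\sigma^2+B^2)<1/(2p)$. This condition implies $p\le\Gamma$, so Proposition~\ref{prop:exact} gives $\cE_\infty(\sigma,B)=\sigma\sqrt{p/n}$ throughout that range. Their two-point law gives only the order $p\sigma^2/B$ there.

\section{Sharp Bounds under Integrable Envelope}\label{sec:moment}
We now return to the moment constraint and state the main result. Its proof is in Section~\ref{pf:main} of the Supplement.

\begin{theorem}\label{thm:main}
For all $n,p\ge1$, $\sigma,B>0$ and $q\in[1,\infty]$,
\[
\{1-8\delta(\Lambda)\}\,\cH_q(\sigma,B)~\le~\cE_q^*(\sigma,B)~\le~\cE_q(\sigma,B)~\le~\cH_q(\sigma,B).
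\]
For $q\ge2$, the constant $8$ can be replaced by $4$.
\end{theorem}

The three quantities are thus asymptotically equal whenever $p\to\infty$ and $\ln(2+\Lambda)=o(\ln p)$. In this range, the factor $16$ in the comparison of $\cE_q$ with $\cE_q^*$ in Theorem 2.1 of \citet{BK} improves to $1+o(1)$. By Theorem~\ref{thm:upper}, martingale differences also gain at most a factor $1+o(1)$ over i.i.d.\ vectors.

\subsection{Evaluation of the bound}
The size of $\Lambda$ decides which of the two constraints dominates. To describe the transition, let $h_q(\lambda)$ be the supremum of \eqref{eq:objective} subject only to \eqref{eq:ineq-constraints}, with $(\sigma,B,\ell)$ replaced by $(1,\sqrt\lambda,1)$. The following bounds hold for all $n$ and $p$.

\begin{proposition}\label{prop:explicit}
For $q\in[2,\infty]$,
\begin{align}
\cH_q(\sigma,B)&\le\sigma\sqrt{2\ell}+B(\ell/3)^{1-1/q},\label{eq:small}\\
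\cH_q(\sigma,B)&\le h_q(\Lambda)\,\sigma\sqrt\ell,\label{eq:critical}\\
\cH_q(\sigma,B)&\le\left(1+\frac2{\ln\Lambda}\right)B\left(\frac{\ell}{\ln\Lambda-\ln\ln\Lambda}\right)^{1-1/q}\qquad\text{if }\Lambda\ge e.\label{eq:large}
\end{align}
\end{proposition}

Each bound has the right leading constant in its own regime. In the asymptotic statements below, $q$ is fixed, while $n$, $\sigma$ and $B$ may depend on $p$ in any way.

\begin{theorem}\label{thm:constants}
Fix $q\in[2,\infty]$ and let $p\to\infty$. Then
\[
\cE_q(\sigma,B)\sim\cE_q^*(\sigma,B)\sim
\begin{cases}
\sigma\sqrt{2\ell}&\text{if $\Lambda\to0$ and $\sigma\le B$,}\\[3pt]
h_q(\lambda)\,\sigma\sqrt\ell&\text{if $\Lambda\to\lambda\in(0,\infty)$ and $\ell\to0$,}\\[3pt]
B\min\{1,\ell/\ln\Lambda\}^{1-1/q}&\text{if $\Lambda\to\infty$ and $\ln\Lambda=o(\ln p)$.}
\end{cases}
\]
\end{theorem}

Proposition~\ref{prop:explicit} and Theorem~\ref{thm:constants} are proved in Sections~\ref{pf:explicit} and~\ref{pf:constants}.

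\subsection{Analysis for polynomially small variance}
In the third regime of Theorem~\ref{thm:constants}, the largest coordinate is made of about $\ln p/\ln\Lambda$ large summands, provided that $n$ is at least this large. When this number stays bounded, it must be rounded down to an integer. Such rounding is familiar from maximal occupancy problems \citep{KSC}. Here it also separates the independent problem from the i.i.d.\ one. Let $q'$ be the conjugate exponent of $q$, and put
\[
w_{n,k}(u)=\PP\{\mathrm{Bin}(n-1,u)<k\},\qquad0<u<1.
\]

\begin{theorem}\label{thm:steps}
Fix $q\in[2,\infty]$ and let $p\to\infty$.
\begin{itemize}
\item[(a)] Suppose that $p/\Gamma^k\to\infty$ and $p/\Gamma^{k+1}\to0$ for a fixed integer $k\ge1$. Then
\[
\cE_q(\sigma,B)\sim B\left(\frac{k\wedge n}{n}\right)^{1-1/q}\qquad\text{and}\qquad\cE_q^*(\sigma,B)\sim B\left(\int_0^1w_{n,k}(u)^{q'}du\right)^{1-1/q}.
\]
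For $k=1$, the first relation holds even if $p/\Gamma\to\infty$ is weakened to $p\ge\Gamma$.
\item[(b)] If $2p\le\Gamma$, then $\cE_q^*(\sigma,B)\sim\sigma\sqrt{p/(2n-1)}$.
\end{itemize}
\end{theorem}

The proof, in Section~\ref{pf:steps}, reduces the problem to the sum of the $k$ largest envelopes. In the i.i.d.\ case we then use the classical method of bounding expected order statistics by H\"older's inequality \citep{Moriguti,Gumbel,HD,Arnold}.

Comparing the two formulas in part (a) shows that the error term of Theorem~\ref{thm:main} has the right order as a function of $\delta(\Lambda)$; see Section~\ref{pf:optimal}.

\begin{corollary}\label{cor:optimal}
There is no function $f$ with $f(t)=o(t)$ as $t\downarrow0$ such that $\cE_2^*(\sigma,B)\ge\{1-f(\delta(\Lambda))\}\,\cE_2(\sigma,B)$ for all $n,p,\sigma,B$.
\end{corollary}

\subsection{The order of $\cE_q(\sigma,B)$ for all parameters}
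Proposition~\ref{prop:exact} gives the exact value of $\cE_q(\sigma,B)$ for $q\le1$. The next theorem, proved in Section~\ref{pf:order}, covers all other $q$. Together they answer the question in Section 2 of \citet{BK} in full.

\begin{theorem}\label{thm:order}
For all $n,p\ge1$, $\sigma,B>0$ and $q\in[1,\infty]$, with universal constants,
\[
\cE_q(\sigma,B)\asymp\cE_q^*(\sigma,B)\asymp\min\left\{B,\ \ \sigma\sqrt{\frac pn},\ \ (\sigma\wedge B)\sqrt{\frac{\ln(2p)}n}+B\left(\frac{\ln(2p)}{n\ln(e+\Lambda)}\right)^{1-1/q}\right\}.
\]
\end{theorem}

\subsection{A comparison with \citet{Chang}}
Let $q\ge2$ and $\sigma\le B$. Theorems 2.2 and 2.3 of \citet{Chang} are the closest earlier results. They relate to ours as follows.
\begin{itemize}
\item[(1)] For $\Lambda\le e$, they place $\cE_q(\sigma,B)$ between $1/\sqrt{\ln4}$ and $9$ times $\min\{B,\sigma\sqrt\ell\}$. As $p\to\infty$ and $\ell\to0$, the true constant is $h_q(\lambda)$ if $\Lambda\to\lambda>0$, and $\sqrt2$ if $\Lambda\to0$.
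\item[(2)] For $e<\Lambda\le2p$, they place it between $1/640$ and $8$ times $B\min\{1,\ell/\ln\Lambda\}^{1-1/q}$. The true constant is $1$ if $\Lambda\to\infty$ and $\Lambda=p^{o(1)}$. When $\Lambda$ is a power of $p$, Theorem~\ref{thm:steps} gives the constant away from the jumps.
\item[(3)] For $\Lambda>\max\{e,2p\}$, they give no lower bound, and Proposition 2.4 of \citet{Chang} shows that the rate in (2) can fail. Theorem~\ref{thm:order} includes this range, and also $1\le q<2$.
\end{itemize}
For envelopes with sub-Weibull($\alpha$) norm at most $K$, Corollary 3.3 of \citet{Chang} gives the order of the worst case when $K^2\ell\ln^{2/\alpha}(e+1/\ell)\le e\sigma^2$. For fixed $\alpha$, Theorem~\ref{thm:prescribed} identifies this worst case as $(1+o(1))\sup_\mu\cH_\mu(\sigma)$ whenever $\ln(2+K/\sigma)=o(\ln p)$, where $\mu$ ranges over the laws of norm at most $K$. Chang also studies top-$k$ Euclidean norms and marginal tail conditions, which we do not consider.

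\section{Conclusions and Future Work}\label{sec:conclusion}
We have shown that a relative entropy problem for one observation gives the best maximal inequality under variance and envelope constraints, up to an explicit relative error. The upper bound holds with constant one for all $n$ and $p$. The lower bound is informative only for large $p$, and Theorem~\ref{thm:order} gives the order in all cases.

For fixed $q\ge2$, every parameter sequence with $p\to\infty$ has a subsequence on which the leading term of $\cE_q(\sigma,B)$ is given by Proposition~\ref{prop:exact}, Theorem~\ref{thm:main} or Theorem~\ref{thm:steps}, or else on which $p/\Gamma^k$ has a positive finite limit for some integer $k\ge2$. We have not found the leading constant in these transition windows, each of which confines $\sigma$ to within a constant factor. For $\cE_q^*(\sigma,B)$, the window $k=1$ is open as well. We also do not know a closed form for $h_q$ when $q$ is finite.

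\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``Sharp Constants in Maximal Inequalities for Independent Random Vectors''
\end{center}

The proofs follow the order of the article, and the auxiliary lemmas are in Section~\ref{sec:aux}. We use four standard properties of relative entropy: joint convexity, the chain rule, the data processing inequality, and the bound
\begin{equation}\label{eq:DV}
Q[g]\le\KL(Q\|P)+\ln P[e^g]\le\KL(Q\|P)+P[e^g-1],
\end{equation}
valid for every $Q$-integrable $g$ that is bounded above. For a law $P$ on $\mathcal C$, we write $P_r$ for the conditional law of $x$ given $r$. The arguments $(\sigma,B)$ are omitted when they are clear.

\section{Proofs of Results in Section~\ref{sec:problem}}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
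Put $X_i(p+j)=-X_i(j)$ for $1\le j\le p$. Let $J$ be the first index in $\{1,\ldots,2p\}$ that maximizes $\sum_iX_i(j)$, and let $\omega_i(j)=\PP(J=j\mid\cF_i)$. Define two laws on $\mathcal C$ by
\[
Q[g]=\frac1n\sum_{i=1}^n\E\sum_{j=1}^{2p}\omega_i(j)\,g(R_i,X_i(j)),\qquad
P[g]=\frac1n\sum_{i=1}^n\E\sum_{j=1}^{2p}\omega_{i-1}(j)\,g(R_i,X_i(j)).
\]
The weights sum to one, so $r$ has law $\mu$ under both. Since $\bX_i$ is $\cF_i$-measurable,
\[
Q[x]=\frac1n\sum_{i=1}^n\E[X_i(J)]=\E\|\overline{\bX}\|_\infty.
\]
Since $\omega_{i-1}$ is $\cF_{i-1}$-measurable, $P[x]=0$. For the same reason, with $v_i(j)=\E[X_i^2(j)\mid\cF_{i-1}]$,
\[
P[x^2]=\frac1n\sum_{i=1}^n\E\sum_j\omega_{i-1}(j)v_i(j)=\E\left[\frac1n\sum_{i=1}^nv_i(J)\right]\le\sigma^2.
\]
Finally, $Q$ and $P$ are the images under one map of two laws on the triples (index $i$, sample point, index $j$), whose likelihood ratio is $\omega_i(j)/\omega_{i-1}(j)$. By data processing,
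\[
n\,\KL(Q\|P)\le\sum_{i=1}^n\E\sum_j\omega_i(j)\ln\frac{\omega_i(j)}{\omega_{i-1}(j)}=\sum_{i=1}^n\E\ln\frac{\omega_i(J)}{\omega_{i-1}(J)}=\E\ln\frac1{\omega_0(J)}\le L.
\]
Here we used $\omega_n(J)=1$, and the fact that each $\E\ln(1/\omega_i(J))$ is a conditional entropy of $J$ and so lies in $[0,L]$. Hence $(P,Q)$ is admissible. For the last claim of the theorem, take $R_i=\|\bX_i\|_\infty$ and the natural filtration.\qed

\subsection{Proof of Proposition~\ref{prop:finite}}\label{pf:finite}
Given a feasible point, let $P$ be the mixture with weights $\alpha_k$ of the laws that put mass $\theta_k$ at $(r_k,r_k)$ and $1-\theta_k$ at $(r_k,y_k)$. Define $Q$ in the same way with $\beta_k$. By joint convexity the pair is admissible, and $Q[x]=Q[x]-P[x]$ equals \eqref{eq:objective}.

Conversely, let $(P,Q)$ be admissible with envelope law $\mu$, where $\mu[r^q]\le B^q$. By the chain rule, $\int\KL(Q_r\|P_r)\,d\mu\le\ell$. Fix an $r$ for which the integrand is finite. Let $m$ and $s^2$ be the mean and variance of $P_r$, and let $u$ be the mean of $Q_r$. If $s=0$, then $Q_r=P_r$, and we put $y=m$ and $\theta=\beta=0$. If $s>0$, put
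\[
y=m-\frac{s^2}{r-m},\qquad\theta=\frac{m-y}{r-y},\qquad\beta=\frac{(u\vee m)-y}{r-y}.
\]
We have $y\ge-r$ because $s^2\le r^2-m^2$. In both cases,
\[
\theta r+(1-\theta)y=P_r[x],\qquad\theta r^2+(1-\theta)y^2=P_r[x^2],\qquad(\beta-\theta)(r-y)=(u-m)_+,
\]
and $\kl(\beta,\theta)\le\KL(Q_r\|P_r)$. The last inequality is trivial if $u\le m$, and otherwise it is Lemma~\ref{lem:bennett}.

Thus \eqref{eq:ineq-constraints} and \eqref{eq:eq-constraints} hold with $\mu$-integrals in place of the weighted sums, and the objective is at least $Q[x]$. Apart from the total mass, at most five integrable functions of $r$ are involved. The mean of an integrable random vector in $\mathbb{R}^5$ lies in the convex hull of any set that carries its law. By Carath\'eodory's theorem, $\mu$ can be replaced by a law on at most six points without changing these integrals.\qed

\section{Proofs of Results in Section~\ref{sec:prescribed}}
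\subsection{Proof of Theorem~\ref{thm:prescribed}}\label{pf:prescribed}
The following proposition is the main step. Its entropy hypothesis is slightly weaker than admissibility, which will be useful in Section~\ref{pf:main}.

\begin{proposition}\label{prop:core}
Let $P,Q$ be laws on $\mathcal C$ under which $r$ has the same law $\mu$, with a finite mean. Let $T\ge\max\{e,L\}$, and put $P^T=(1-1/T)P+Q/T$. Suppose that
\[
P[x]=0,\qquad P[x^2]\le\sigma^2,\qquad Q[x]\ge0,\qquad Q[x^2]\le\frac{T\sigma^2}L,\qquad\KL(Q\|P^T)\le\frac{L+1}n.
\]
Then $\cE_\mu^*(\sigma)\ge(1-4\sqrt\gamma)\,Q[x]$, where $\gamma=(\ln T)/L$.
\end{proposition}

\begin{proof}
We may assume that $\gamma\le1/16$. Since $\ln T\ge1$, we have $1/L\le\gamma$.

\medskip\noindent\textbf{Step 1: a pair with bounded likelihood ratio.}
Let $m(r)=Q_r[x]$, so that $|m(r)|\le r$. As $T\ge L$, the map
\[
(r,x)\longmapsto\left(r,\ \frac{x-m(r)/T}{1+2/L}\right)
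\]
sends $\mathcal C$ into itself. Let $P'$ and $Q'$ be the images of $P^T$ and $Q$. Under both, $r$ has law $\mu$. Since $P^T[x]=Q[x]/T=\mu[m]/T$, we have $P'[x]=0$. Moreover,
\[
P^T[x^2]\le\sigma^2\left(1+\frac1L\right)\qquad\text{and}\qquad\frac{\mu[m^2]}{T^2}\le\frac{Q[x^2]}{T^2}\le\frac{\sigma^2}{L^2},
\]
so Minkowski's inequality gives $P'[x^2]\le\sigma^2$. From $Q\le TP^T$ and data processing,
\[
\rho:=\frac{dQ'}{dP'}\le T\qquad\text{and}\qquad d:=\KL(Q'\|P')\le\frac{L+1}n.
\]
Finally,
\begin{equation}\label{eq:step1}
v:=Q'[x]=\frac{1-1/T}{1+2/L}\,Q[x]\ge\left(1-\frac3L\right)Q[x].
\end{equation}

\medskip\noindent\textbf{Step 2: the vectors and the choice of a coordinate.}
Let $R_1,\ldots,R_n$ be i.i.d.\ with law $\mu$. Given $\boldsymbol R=(R_1,\ldots,R_n)$, let all the $X_i(j)$ be independent, with $X_i(j)$ drawn from $P'_{R_i}$. The pairs $(R_i,\bX_i)$ are i.i.d.\ and meet the conditions in the definition of $\cE^*_\mu(\sigma)$. Each column $Z_j=(R_i,X_i(j))_{i\le n}$ has law $(P')^{\otimes n}$.

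Put $a=\ln p-2\ln T$, which is positive because $\ln T\le L/16$ and $L\ge16$. For $z=(r_i,x_i)_{i\le n}\in\mathcal C^n$, define
\[
W_k=\sum_{i\le k}\ln\rho(r_i,x_i),\qquad\tau=n\wedge\min\{k:W_k>a\},\qquad G(z)=e^{W_\tau}.
\]
Since $W_{\tau-1}\le a$, we have $G\le M:=Te^a=p/T$.

The laws $P'$ and $Q'$ have the same $r$-marginal, so $P'_r[\rho(r,\cdot)]=1$ for $\mu$-almost every $r$. Hence $e^{W_k}$, evaluated along $Z_j$, is a martingale with mean one even conditionally on $\boldsymbol R$. It follows that $\E[G(Z_j)\mid\boldsymbol R]=1$.

Using independent auxiliary uniform variables, accept column $j$ with probability $G(Z_j)/M$. Let $J$ be the first accepted column, with $J=\infty$ if there is none. Given $\boldsymbol R$, the columns are i.i.d., and each is accepted with probability exactly $1/M$. Therefore
\begin{align}
\E\|\bS\|_\infty\ge\sum_{j=1}^p\E[S(j)\ind\{J=j\}]&=\sum_{j=1}^p\left(1-\frac1M\right)^{j-1}\frac1M\,\E[G(Z_1)S(1)]\nonumber\\
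&=\{1-(1-1/M)^p\}\,\E[G(Z_1)S(1)].\label{eq:reject}
\end{align}
Write $\E_{P'}$ and $\E_{Q'}$ for expectations under the product laws on $\mathcal C^n$. The event $\{\tau\ge i\}$ depends only on the first $i-1$ entries of $z$. By the martingale property,
\begin{align*}
\E_{P'}[Gx_i]=\E_{P'}[e^{W_{\tau\wedge i}}x_i]&=\E_{P'}[e^{W_{i-1}}\ind\{\tau\ge i\}]\,P'[\rho x]+\E_{P'}[e^{W_\tau}\ind\{\tau<i\}]\,P'[x]\\
&=v\,\E_{Q'}[\ind\{\tau\ge i\}].
\end{align*}
Sum over $i$ and use $(1-1/M)^p\le e^{-T}\le1/L$ in \eqref{eq:reject}. This gives
\begin{equation}\label{eq:step2}
\E\|\overline{\bX}\|_\infty\ge\left(1-\frac1L\right)v\,\frac{\E_{Q'}[\tau]}n.
\end{equation}

\medskip\noindent\textbf{Step 3: the stopping time is close to $n$.}
Under $(Q')^{\otimes n}$, the process $N_k=W_k-kd$ is a centered random walk. By Lemma~\ref{lem:variance}, its steps have variance at most $2(1+\ln T)d\le4d\ln T$. Hence $\E_{Q'}[N_\tau]=0$, and
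\[
\E_{Q'}[(N_\tau)_+]=\frac12\,\E_{Q'}|N_\tau|\le\frac12\sqrt{4nd\ln T}\le\sqrt{(L+1)\ln T}.
\]
On $\{\tau<n\}$ we have $a<W_\tau\le\tau(L+1)/n+N_\tau$. Consequently,
\[
\left(1-\frac\tau n\right)(L+1)\le L+1-a+(N_\tau)_+,
\]
and this is also true on $\{\tau=n\}$. Since $L+1-a=1+\ln2+2\ln T\le4\ln T$, we obtain
\begin{equation}\label{eq:step3}
\E_{Q'}[\tau]/n\ge1-4\gamma-\sqrt\gamma.
\end{equation}
Combining \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} with $1/L\le\gamma\le1/16$ yields
\[
\E\|\overline{\bX}\|_\infty\ge(1-8\gamma-\sqrt\gamma)\,Q[x]\ge(1-4\sqrt\gamma)\,Q[x].\qedhere
\]
\end{proof}

We now prove Theorem~\ref{thm:prescribed}. The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $(P,Q)$ be admissible with envelope law $\mu$ and $Q[x]\ge0$. For $K>0$, apply \eqref{eq:DV} to $g=\min\{x^2/K^2,1\}$. Since $e^g-1\le2g$, this gives $Q[x^2\wedge K^2]\le\ell K^2+2\sigma^2$. Hence
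\[
Q[x^2]\le2\sigma^2+\ell K^2+\mu[(r^2-K^2)_+].
\]
Let $K\downarrow r_\mu(\ell)$ if $\ell<1$, and $K\downarrow0$ otherwise. We get $Q[x^2]\le(2+\Lambda_\mu)\sigma^2$.

Take $T=(2+\Lambda_\mu)(1+L)$, which exceeds both $e$ and $L$. By convexity, $\KL(Q\|P^T)\le\KL(Q\|P)\le\ell$. Proposition~\ref{prop:core} therefore applies, with $\sqrt\gamma=\delta(\Lambda_\mu)$. Taking the supremum over $(P,Q)$ completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:bounded}}\label{pf:bounded}
Let $(P,Q)$ be admissible, with $r\le B$ almost surely and $v=Q[x]\ge0$. Apply Lemma~\ref{lem:bennett} to the laws of $x$, with $r=B$, $m=0$ and $s=\sigma$. Together with data processing, it shows that $v$ satisfies the inequality in the statement.

Conversely, suppose $v\in[0,B]$ satisfies that inequality. Take $r=B$, and let $x$ be supported on $\{-\sigma^2/B,B\}$, with mean $0$ under $P$ and mean $v$ under $Q$. These laws live on $\mathcal C$ because $\sigma\le B$, and they form an admissible pair.\qed

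\section{Proofs of Results in Section~\ref{sec:moment}}
\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
Only the first inequality remains to be proved. If $q\ge2$ and $\mu[r^q]\le B^q$, then H\"older's inequality gives $\Lambda_\mu\le(B/\sigma)^2(\ell\wedge1)^{1-2/q}\le\Lambda$. Also $\cE_\mu^*(\sigma)\le\cE_q^*$. The claim, with constant $4$, follows from Theorem~\ref{thm:prescribed}.

Now let $1\le q<2$, and write $\delta=\delta(\Lambda)$. We may assume that $8\delta<1$. Put
\[
T=(2+\Lambda)(1+L)^3,\qquad K=B(nL)^{1/q},\qquad c(r)=\max\{1,r/K\}.
\]
Then $\ln T\le3\delta^2L\le L$ and $1/L\le\delta^2\le\delta$.

Let $(P,Q)$ be admissible with $Q[x]\ge0$ and with an envelope law $\mu$ such that $\mu[r^q]\le B^q$. We replace the values of the envelope above $K$ by more frequent values equal to $K$. The number $Z=\mu[c]$ satisfies
\[
1\le Z\le1+(B/K)^q=1+\frac1{nL}.
\]
For any law $F$ on $\mathcal C$ under which $r$ has law $\mu$, define the law $\widehat F$ by
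\[
\widehat F[g]=\frac1Z\,F\left[c(r)\,g\left(\frac r{c(r)},\frac x{c(r)}\right)\right].
\]
Under $\widehat P$ and $\widehat Q$, the variable $r$ has a common law $\widehat\mu$, supported on $[0,K]$. As $c\ge1$ and $Z\ge1$,
\[
\widehat\mu[r^q]\le B^q,\qquad\widehat P[x]=0,\qquad\widehat P[x^2]\le\sigma^2,\qquad\widehat Q[x]=Q[x]/Z\ge(1-\delta)\,Q[x].
\]
Moreover,
\[
\widehat Q[x^2]\le K^{2-q}B^q=\sigma^2\Lambda L^{4/q-2}\le\sigma^2\Lambda L^2\le T\sigma^2/L.
\]

It remains to check the entropy condition. Let $\kappa(r)=\KL(Q_r\|P^T_r)$. Then $0\le\kappa\le\ln T$ and $\mu[\kappa]\le\ell$. The map $F\mapsto\widehat F$ is affine, so it sends $P^T$ to $(\widehat P)^T$. It consists of a reweighting of the law of $r$, which preserves the conditional laws, followed by a change of variables. The chain rule and data processing give
\[
\KL\big(\widehat Q\,\big\|\,(\widehat P)^T\big)\le\frac{\mu[c\kappa]}Z\le\ell+(Z-1)\ln T\le\frac{L+1}n.
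\]
Proposition~\ref{prop:core} now yields
\[
\cE_q^*\ge\cE^*_{\widehat\mu}(\sigma)\ge(1-4\sqrt3\,\delta)(1-\delta)\,Q[x]\ge(1-8\delta)\,Q[x].
\]
Take the supremum over $(P,Q)$.\qed

\subsection{Proof of Proposition~\ref{prop:explicit}}\label{pf:explicit}
We use Lemma~\ref{lem:trunc} and its notation. For $u>0$, the choice $K_u=(1-1/q)Bu^{-1/q}$ gives
\begin{equation}\label{eq:Ku}
K_uu+c_qB^qK_u^{1-q}=Bu^{1-1/q}.
\end{equation}
For $q=\infty$, we have $K_u=B$ and the second term is absent.

To prove \eqref{eq:small}, recall that $\phi(t)\le t^2/\{2(1-t/3)\}$ for $0<t<3$. With $1/t=1/3+z$, the first two terms in \eqref{eq:trunc} are at most $K\ell/3+K\ell z+\sigma^2/(2Kz)$. The minimum over $z>0$ is $K\ell/3+\sigma\sqrt{2\ell}$. Now use \eqref{eq:Ku} with $u=\ell/3$.

To prove \eqref{eq:critical}, take a feasible point in Proposition~\ref{prop:finite}. Divide each $\alpha_k$ by $\ell$, and multiply each $r_k$ and $y_k$ by $\sqrt\ell/\sigma$. The new point is feasible for $h_q(\Lambda)$, and the objective has been divided by $\sigma\sqrt\ell$.

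To prove \eqref{eq:large}, take $t=\ln\Lambda-\ln\ln\Lambda\ge1$, $u=\ell/t$ and $K=K_u\ge Bu^{-1/q}/2$. The first and third terms in \eqref{eq:trunc} add up to $Bu^{1-1/q}$. The second term is at most
\[
\frac{2\sigma^2e^tu^{1/q}}{tB}=\frac{2e^t}{\Lambda t^{2/q}}\,Bu^{1-1/q}\le\frac2{\ln\Lambda}\,Bu^{1-1/q}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:constants}}\label{pf:constants}
In each regime $\delta(\Lambda)\to0$. By Theorem~\ref{thm:main}, it suffices to evaluate $\cH_q$.

\paragraph{Case 1: $\Lambda\to0$.} By \eqref{eq:small}, $\cH_q\le(\sqrt2+\sqrt\Lambda)\sigma\sqrt\ell$. Since $\sigma\le B$, we have $\ell^{1-2/q}\le\Lambda$, and so $\ell\to0$. Lemma~\ref{lem:examples}(a) gives the matching lower bound.

\paragraph{Case 2: $\Lambda\to\lambda$ and $\ell\to0$.} Fix $c\in(0,1)$ and a feasible point for $h_q(\lambda)$, with objective value $h$. Build $P$ and $Q$ as at the start of Section~\ref{pf:finite}, using the weights $\ell\alpha_k$ and the points $c\sigma\ell^{-1/2}(r_k,y_k)$. This uses a total mass $O(\ell)$. Under both laws, put the remaining mass at $(|z|,z)$, where $z$ is chosen to make $P[x]=0$. Then
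\[
|z|=O(\sigma\sqrt\ell)=O(B\ell^{1-1/q}),
\]
so $z=o(\sigma)$ and $z=o(B)$. We have $P[x^2]\le c^2\sigma^2+z^2$ and $\KL(Q\|P)\le\ell$, and the $L_q$ norm of $r$ is at most $cB\sqrt{\lambda/\Lambda}+|z|$. All the constraints therefore hold eventually. Since $Q[x]=Q[x]-P[x]=ch\sigma\sqrt\ell$, we conclude that
\[
\liminf\frac{\cH_q}{\sigma\sqrt\ell}\ge h_q(\lambda).
\]
Together with \eqref{eq:small}, this shows that $h_q(\lambda)$ is finite. Rescaling the $r_k$ and $y_k$ gives $h_q(\lambda_1)\le h_q(\lambda_2)\le\sqrt{\lambda_2/\lambda_1}\,h_q(\lambda_1)$ for $\lambda_1\le\lambda_2$. So $h_q$ is continuous, and \eqref{eq:critical} gives the matching upper bound.

\paragraph{Case 3: $\Lambda\to\infty$.} The upper bound follows from \eqref{eq:large} and $\cH_q\le B$. For the lower bound, apply Lemma~\ref{lem:examples}(b) with $s=\max\{\ell,\ln(2\Lambda)\}$. Its hypothesis holds because eventually $s\ge1$, and then $s^{2/q-1}\le1$.\qed

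\subsection{Proof of Theorem~\ref{thm:steps}}\label{pf:steps}
For non-negative $R_1,\ldots,R_n$, let $\Sigma_k(\boldsymbol R)$ be the sum of the $k\wedge n$ largest of them. Write $w=w_{n,k}$. Suppose $R_i=f(U_i)$, where $f$ is non-increasing and the $U_i$ are i.i.d.\ uniform on $(0,1)$. Then $\Sigma_k(\boldsymbol R)$ is the sum of $f(U_i)$ over those $i$ for which fewer than $k$ of the other variables lie below $U_i$. Thus
\begin{equation}\label{eq:orderstat}
\E[\Sigma_k(\boldsymbol R)]=n\int_0^1f(u)w(u)\,du.
\end{equation}

\paragraph{Part (a), upper bounds.} Rescale so that $Bn^{1/q}=1$. Then $n\sigma^2=1/\Gamma$, and the hypotheses force $\Gamma\to\infty$. Put $I=n\int_0^1w^{q'}$. Since $w(u)\ge(1-u)^{n-1}$ and $q'\le2$, we have $I\ge1/2$. We must show that
\[
n\cE_q\sim(k\wedge n)^{1/q'}\qquad\text{and}\qquad n\cE_q^*\sim I^{1/q'}.
\]
Both right-hand sides are at least $1/2$, so additive errors $o(1)$ are negligible.

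Let $R_i=\|\bX_i\|_\infty$. By Lemma~\ref{lem:topk}, $\E\|\bS\|_\infty\le\E[\Sigma_k(\boldsymbol R)]+o(1)$. The inequalities of H\"older and Jensen give
\[
\E[\Sigma_k(\boldsymbol R)]\le(k\wedge n)^{1/q'}\,\E\|\boldsymbol R\|_q\le(k\wedge n)^{1/q'}.
\]
In the i.i.d.\ case, \eqref{eq:orderstat} and H\"older's inequality give $\E[\Sigma_k(\boldsymbol R)]\le nB\|w\|_{q'}=I^{1/q'}$.

\paragraph{Part (a), lower bounds.} Let $R_i\ge0$ be independent, with $n^{-1}\sum_i\E[R_i^q]\le B^q$ and $\sum_i\E[R_i^2]\le V$ for a constant $V$. Put $\theta=1/(2V\Gamma)$ and $X_i(j)=R_i\chi_{ij}$. Here the $\chi_{ij}$ are i.i.d., independent of $\boldsymbol R$, equal to $1$ and $-1$ with probability $\theta$ each, and zero otherwise. These vectors satisfy \eqref{eq:class}.

Given $\boldsymbol R$, fix a set $D$ of indices of the $k\wedge n$ largest $R_i$. Let $J$ be the first column with $\chi_{ij}=1$ for all $i\in D$. Such a column exists with conditional probability at least $1-\exp(-p\theta^k)$, which tends to one. The entries in the rows outside $D$ are centered and conditionally independent of $J$. Hence
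\[
\E\|\bS\|_\infty\ge(1-o(1))\,\E[\Sigma_k(\boldsymbol R)].
\]

For $\cE_q$, take $R_i=(k\wedge n)^{-1/q}$ for $i\le k\wedge n$ and $R_i=0$ otherwise, with $V=k$. Then $\Sigma_k(\boldsymbol R)=(k\wedge n)^{1/q'}$.

For $\cE_q^*$, fix $A\ge k$, and take $R_i=f(U_i)$ with
\[
f(u)=I^{-1/q}\,w(u)^{q'-1}\,\ind\{u\le A/n\}.
\]
Then $\|f\|_q\le B$ and $f\le2$, so we may take $V=4A$. By \eqref{eq:orderstat},
\[
\E[\Sigma_k(\boldsymbol R)]\ge I^{1/q'}-2n\int_{(A/n)\wedge1}^1w(u)\,du.
\]
The integral vanishes if $n\le k$. If $n>k$, then $w(u)=\PP(Y>u)$ for a Beta$(k,n-k)$ variable $Y$, so $w(u)\le\E[Y^2]/u^2\le k(k+1)/(nu)^2$. The subtracted term is therefore at most $2k(k+1)/A$. Let $p\to\infty$ and then $A\to\infty$.

For the last sentence of (a), note that the upper bound used only $p/\Gamma^2\to0$. If $p\ge\Gamma$, take $\bX_1=\be$ as in Proposition~\ref{prop:exact} and let the other vectors vanish. This choice satisfies \eqref{eq:class} and has $\|\bS\|_\infty=1$.

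\paragraph{Part (b).} Rescale so that $n\sigma^2=1/p$. For i.i.d.\ vectors, $R_i=\|\bX_i\|_\infty$ satisfies $\E[R_i^2]\le p\sigma^2=1/n$. Apply Lemma~\ref{lem:topk} with $k=1$ and $\Theta=p$, and then \eqref{eq:orderstat} with $w(u)=(1-u)^{n-1}$. The Cauchy--Schwarz inequality gives
\[
\E\|\bS\|_\infty\le\sqrt{n/(2n-1)}+o(1).
\]

For the lower bound, let $\bX_i=R_i\be_i$, where the $\be_i$ are independent copies of $\be$, independent of the $U_i$, and $R_i=\sqrt{2-1/n}\,(1-U_i)^{n-1}$. Then $\E[X_i^2(j)]=1/(np)=\sigma^2$. The $L_q$ norm of $R_i$ is at most $\sqrt2\,n^{-1/q}$, and this is at most $B=\sqrt{\Gamma/p}\,n^{-1/q}$. Condition on $\boldsymbol R$ and on the summand with the largest $R_i$. Jensen's inequality and \eqref{eq:orderstat} give
\[
\E\|\bS\|_\infty\ge\E\big[\max_iR_i\big]=\sqrt{n/(2n-1)}=n\sigma\sqrt{p/(2n-1)}.
\]
This completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:optimal}}\label{pf:optimal}
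Let $q=2$, so that $\Lambda=\Gamma$. Fix $k$, choose $B/\sigma$ with $\Gamma^{k+1/2}=p$, and let $n,p\to\infty$. Then $\delta(\Lambda)\to(k+1/2)^{-1/2}$. We have $n\int_0^1w_{n,k}^2=\E[\min\{nY,nY'\}]$ for independent Beta$(k,n-k)$ variables $Y$ and $Y'$. The variables $nY$ and $nY'$ are bounded in $L_2$ and converge in law to independent Gamma$(k,1)$ variables $G_k$ and $G_k'$. By Theorem~\ref{thm:steps}(a),
\[
\left(\frac{\cE_2^*}{\cE_2}\right)^2\longrightarrow\frac{\E[\min\{G_k,G_k'\}]}k=1-\frac{\E|G_k-G_k'|}{2k}.
\]
By the central limit theorem and uniform integrability, $\E|G_k-G_k'|\sim2\sqrt{k/\pi}$ as $k\to\infty$. So the limit of $(1-\cE_2^*/\cE_2)/\delta(\Lambda)$ tends to $1/(2\sqrt\pi)$ as $k\to\infty$, while the limit of $\delta(\Lambda)$ tends to zero.\qed

\subsection{Proof of Theorem~\ref{thm:order}}\label{pf:order}
Put
\[
t_0=\ln(e+\Lambda),\qquad a=(\sigma\wedge B)\sqrt\ell,\qquad b=B(\ell/t_0)^{1-1/q},\qquad U=\min\{B,\sigma\sqrt{p/n},a+b\}.
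\]
If $\Lambda<1$, then $t_0\le2$. If $\Lambda\ge1$, then
\begin{equation}\label{eq:ab}
a\le\sigma\sqrt\ell=b\,t_0^{1-1/q}/\sqrt\Lambda\le2b.
\end{equation}

\paragraph{Upper bound.} We have already seen that $\cE_q\le B$ and $\cE_q\le\sigma\sqrt{p/n}$. It remains to show that $\cH_q\lesssim a+b$. If $\Lambda\ge1$, take $t=t_0$ and $K=B(\ell/t_0)^{-1/q}$ in \eqref{eq:trunc}. Since $c_q\le1$, this gives $\cH_q\le(2+e^{t_0}/\Lambda)\,b\le(3+e)\,b$.

Now let $\Lambda<1$, so that $B\ell^{1-1/q}\le2b$. If $q\le2$, the last claim of Lemma~\ref{lem:trunc} gives $\cH_q\le6b$. If $q\ge2$, the envelope constraint implies $P[x^2]\le B^2$, and so $\cH_q(\sigma,B)=\cH_q(\sigma\wedge B,B)$. Then \eqref{eq:small} gives $\cH_q\le\sqrt2\,a+2b$.

\paragraph{Lower bound, Case 1: $\delta(\Lambda)\le1/16$.} By Theorem~\ref{thm:main}, $\cE_q^*\ge\cH_q/2$. Take $s=\max\{\ell,3t_0\}$. Since $se^{-s/2}\le2/e$,
\[
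2\Lambda s^{2/q-1}e^{-s}\le2\Lambda se^{-s}\le\frac4e\,\Lambda(e+\Lambda)^{-3/2}\le4e^{-3/2}<1.
\]
Lemma~\ref{lem:examples}(b) gives $\cH_q\ge(B\wedge b)/3$. If $\ell\le1$, then Lemma~\ref{lem:examples}(a) gives $\cH_q\ge a$. If $\ell>1$, then $B\wedge a\le2(B\wedge b)$. This follows from \eqref{eq:ab} when $\Lambda\ge1$, and from $b\ge B/2$ when $\Lambda<1$. In all cases, $U\le(B\wedge a)+(B\wedge b)\lesssim\cH_q$.

\paragraph{Lower bound, Case 2: $\delta(\Lambda)>1/16$.} Here $L<256\{t_0+\ln(1+L)\}$. As $t_0\ge1$, this implies $L\lesssim t_0$, and hence $b\lesssim Bn^{1/q-1}$. Put $K=\min\{Bn^{1/q},\sigma\sqrt{np}\}$. Let the $\bX_i$ be i.i.d., equal to $K\be_i$ with probability $1/n$ and zero otherwise. They satisfy \eqref{eq:class}, and with probability at least $1/e$ exactly one of them is non-zero. Thus
\[
\cE_q^*\ge\frac K{en}\gtrsim\min\{b,\sigma\sqrt{p/n}\}.
\]
If $\Lambda\ge1$, the minimum on the right is at least $U/3$ by \eqref{eq:ab}. If $\Lambda<1$, then $L\lesssim1$. Taking $X_i(1)=\pm(\sigma\wedge B)$ with independent fair signs and all other coordinates zero, Khintchine's inequality gives $\cE_q^*\gtrsim(\sigma\wedge B)/\sqrt n\gtrsim a$. Since $U\le a+\min\{b,\sigma\sqrt{p/n}\}$, the proof is complete.\qed

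\section{Auxiliary Lemmas and Their Proofs}\label{sec:aux}

\begin{lemma}\label{lem:bennett}
Let $P_0,Q_0$ be laws on $[-r,r]$. Suppose that $P_0$ has mean $m<r$ and variance at most $s^2$, where $s>0$, and that $Q_0$ has mean $u\ge m$. Put $y=m-s^2/(r-m)$, $\theta=(m-y)/(r-y)$ and $\beta=(u-y)/(r-y)$. Then $\KL(Q_0\|P_0)\ge\kl(\beta,\theta)$.
\end{lemma}

\begin{proof}
Under these hypotheses on $P_0$, the lemma of \citet{Bennett} states that $P_0[e^{tx}]\le\theta e^{tr}+(1-\theta)e^{ty}$ for all $t\ge0$; see Lemma 2.4.1 of \citet{DZ}. Apply \eqref{eq:DV} to $g=z(x-y)/(r-y)$ with $z\ge0$. We obtain
\[
\KL(Q_0\|P_0)\ge\sup_{z\ge0}\{z\beta-\ln(1-\theta+\theta e^z)\}.
\]
The supremum equals $\kl(\beta,\theta)$ because $\beta\ge\theta$.
\end{proof}

\begin{lemma}\label{lem:variance}
If $\rho=dQ/dP\le T$, where $T\ge1$, then $Q[\ln^2\rho]\le2(1+\ln T)\,\KL(Q\|P)$.
\end{lemma}

\begin{proof}
The function $F(y)=2(1+\ln T)(y\ln y-y+1)-y\ln^2y$ satisfies $F(1)=F'(1)=0$, and $F''(y)=2\ln(T/y)/y\ge0$ on $(0,T]$. Hence $F\ge0$ on $[0,T]$. The claim is the inequality $P[F(\rho)]\ge0$.
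\end{proof}

\begin{lemma}\label{lem:trunc}
Let $\phi(t)=e^t-1-t$ and $c_q=(q-1)^{q-1}/q^q$, with $c_1=1$. For $1\le q<\infty$ and all $K,t>0$,
\begin{equation}\label{eq:trunc}
\cH_q(\sigma,B)\le\frac{K\ell}t+\frac{\sigma^2\phi(t)}{tK}+\frac{c_qB^q}{K^{q-1}}.
\end{equation}
For $q=\infty$, the same holds with $K=B$ and without the last term. For $1\le q\le2$, we also have $\cH_q(\sigma,B)\le3B\ell^{1-1/q}$.
\end{lemma}

\begin{proof}
Let $(P,Q)$ be a pair as in the definition of $\cH_q$, and put $g=t\min\{x/K,1\}$. The function $\phi(z)/z^2$ is increasing on $\mathbb{R}$, so $e^g-1\le tx/K+\phi(t)x^2/K^2$. By \eqref{eq:DV},
\[
Q[x\wedge K]\le\frac{K\ell}t+\frac{\sigma^2\phi(t)}{tK}.
\]
Maximizing $(r-K)/r^q$ over $r$ shows that $(x-K)_+\le(r-K)_+\le c_qr^q/K^{q-1}$. (The same capping constant appears in \citealp{GJ}.) Since $Q[r^q]\le B^q$, inequality \eqref{eq:trunc} follows. For $q=\infty$ and $K=B$, the term $(x-K)_+$ vanishes.

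For $1\le q\le2$, we have $e^{z\wedge1}-1\le z+|z|^q$ for all real $z$. Indeed, $\phi(z)\le z^2$ for $|z|\le1$, $\phi(z)\le|z|$ for $z<-1$, and $e-1\le2$. Taking $g=\min\{x/K,1\}$ in \eqref{eq:DV} now gives $Q[x]\le K\ell+2B^q/K^{q-1}$. Choose $K=B\ell^{-1/q}$.
\end{proof}

The examples in the next lemma are close to those behind Theorem 2.3 of \citet{Chang}.

\begin{lemma}\label{lem:examples}
Let $q\in[1,\infty]$.
\begin{itemize}
\item[(a)] If $\ell\le1$, then $\cH_q\ge(\sigma\wedge B)\sqrt\ell$. As $\ell\to0$, $\cH_q\ge(1-o(1))(\sigma\wedge B)\sqrt{2\ell}$.
\item[(b)] If $s\ge\max\{1,\ell\}$ and $2\Lambda s^{2/q-1}e^{-s}\le1$, then $\cH_q\ge B(\ell/s)^{1-1/q}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $r=\sigma\wedge B$ and $u\in[0,1]$. Let $x=\pm r$, with equal probabilities under $P$ and with probabilities $(1\pm u)/2$ under $Q$. Then $Q[x]=ru$. The relative entropy $\kl((1+u)/2,1/2)$ is at most $u^2$, and it is asymptotic to $u^2/2$ as $u\to0$.

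(b) Put $u=\ell/s$ and $K=Bu^{-1/q}$. Let $r=K$ with probability $u$, and $r=0$ otherwise. Given $r=K$, let $x=K$ under $Q$. Under $P$, let $x$ equal $K$ and $-K$ with conditional probability $e^{-s}$ each, and zero otherwise. The $L_q$ norm of $r$ is $B$, $P[x]=0$, and $\KL(Q\|P)=us=\ell$. Finally,
\[
P[x^2]=2e^{-s}uK^2=2\Lambda s^{2/q-1}e^{-s}\sigma^2\le\sigma^2\qquad\text{and}\qquad Q[x]=uK=B(\ell/s)^{1-1/q}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:topk}
Fix $k\ge1$, and suppose that $\Theta\to\infty$ and $p/\Theta^{k+1}\to0$. Let $\bX_1,\ldots,\bX_n$ be independent and centered, with $\sum_i\E[X_i^2(j)]\le1/\Theta$ for all $j$, and put $R_i=\|\bX_i\|_\infty$. Then
\[
\E\|\bS\|_\infty\le\E[\Sigma_k(\boldsymbol R)]+o(1),
\]
uniformly in $n$ and in the laws of the vectors.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Write $X_i(j)=\xi_i(j)+\zeta_i(j)$, where $\zeta_i(j)=X_i(j)\ind\{|X_i(j)|>\eta\}$. For each $j$,
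\begin{equation}\label{eq:zeta}
\sum_i|\E[\xi_i(j)]|\le\sum_i\E|\zeta_i(j)|\le\frac1{\eta\Theta}\qquad\text{and}\qquad\sum_i\PP(\zeta_i(j)\ne0)\le\frac1{\eta^2\Theta}.
\end{equation}
The variables $\xi_i(j)-\E[\xi_i(j)]$ are bounded by $2\eta$, and their variances sum over $i$ to at most $1/\Theta$. Apply Theorem~\ref{thm:upper} to them, followed by Lemma~\ref{lem:trunc} with $q=\infty$, $K=2\eta$ and $t=\ln\Theta$. Since eventually $2p\le\Theta^{k+1}$,
\[
\E\max_j\Big|\sum_i\xi_i(j)\Big|\le\frac{2\eta L}{\ln\Theta}+\frac1{2\eta\ln\Theta}+\frac1{\eta\Theta}\le2\eta(k+1)+o(1).
\]
Let $N_j$ be the number of indices $i$ with $\zeta_i(j)\ne0$. Then
\[
\max_j\Big|\sum_i\zeta_i(j)\Big|\le\Sigma_k(\boldsymbol R)+\sum_{j=1}^p\sum_{i=1}^n|\zeta_i(j)|\,\ind\{N_j>k\}.
\]
A term of the double sum is non-zero only if at least $k$ other entries of its column are non-zero. This event is independent of $\zeta_i(j)$. By \eqref{eq:zeta} and a union bound over sets of $k$ rows, it has probability at most $(\eta^2\Theta)^{-k}$. The double sum therefore has mean at most $p(\eta\Theta)^{-1}(\eta^2\Theta)^{-k}=o(1)$. Since $\eta$ is arbitrary, the lemma follows.
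\end{proof}

\end{document}
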